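\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\boole}[1]{\mathbf{1}\{#1\}}
\newcommand{\past}{X_{-\infty}^{-1}}
\newcommand{\rules}{\mathcal{R}}
\DeclareMathOperator{\mean}{\mathbf{E}}
\DeclareMathOperator{\PPM}{PPM}

\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}

\title{Bayes Prediction and Greedy Decoding\\ on Ergodic Martin-L\"of Random Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A forecaster knows the law of a stationary ergodic source and always
  guesses a most probable next symbol. Does this rule attain the Bayes
  error rate on every Martin-L\"of random point? We show that it need
  not, however ties are broken. There is a computable mixing binary
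  source, with entropy rate arbitrarily close to one bit, for which
  every sequence obtained by greedy decoding is Martin-L\"of random.
  Each Bayes predictor of this source is thus faultless on some random
  point. We also determine how far the anomaly can go. For any
  computable stationary ergodic source, with ties broken
  alphabetically, the error frequency on a random point can stay away
  from the Bayes rate only if the point computes the halting problem,
  and it converges to the Bayes rate on Demuth random points. Weak
  $2$-randomness is not enough, since it allows oscillations between
  $0$ and nearly $1$.
  \\
  \textbf{Keywords}: algorithmic randomness; stationary ergodic
  processes; Bayes predictor; greedy decoding; Demuth randomness
  \\
  \textbf{MSC 2020}: 03D32, 62M20, 60G10
\end{abstract}

\section{Introduction}

Symbols $X_1,X_2,\ldots$ are emitted by a stationary ergodic source
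$P$, and a forecaster tries to guess each of them in advance. If $P$
is known, the obvious strategy is to name a symbol of the largest
conditional probability. Any such strategy is called a Bayes
predictor. Its error frequency converges almost surely to a constant
$u_P$, the unpredictability rate, and no predictor does better
\cite{Algoet94}. A Bayes predictor can also be fed with its own
guesses, which is known as greedy decoding. On the resulting sequence
the predictor never errs. For $u_P>0$, one expects that such a
sequence is easily told apart from a true sample of the source.

D\k{e}bowski and Steifer \cite{DS} carried the theory of universal
coding and prediction over from almost all points to Martin-L\"of
random points. They consider the induced predictor $f_P$, i.e., the
Bayes predictor that breaks ties alphabetically. Their Theorem 5 says
that $f_P$ has error rate $u_P$ on every random point, provided that
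$f_P$ is computable from the representation of $P$. A similar proviso
appears in their Theorem 8, on predictors induced by universal
estimators. As they point out, it is not automatic because equality of
two computable reals is undecidable. The recent work of Leshem
\cite{Leshem26}, which builds on these results, concerns primitive
recursive predictors, for which the issue does not arise.

We ask what happens without the proviso. Can the true Bayes predictor
of a computable stationary ergodic source have a wrong error rate on a
random point? The proviso looks like an artifact of the proof, since
at a tie the competing guesses are equally good. Nevertheless, we will
show that the conclusion can fail completely. We construct a
computable mixing source with $u_P$ close to $1/2$ such that
\emph{every greedy sequence is Martin-L\"of random}. No way of
breaking ties, computable or not, repairs this. A variant of the
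source has all conditional probabilities between $0.49$ and $0.51$,
depending on the remote past exponentially weakly, and yet each of its
Bayes predictors is right at least $99\%$ of the time on some random
point.

We also ask how much randomness restores the classical law. The limit
points of the error frequency form an interval. For the predictor
$f_P$ of any computable stationary ergodic source, we prove three
restrictions on it. On Martin-L\"of random points, it lies between two
explicit constants $u_P^-$ and $u_P^+$. If the point does not compute
the halting problem, in particular if it is weakly $2$-random, then
the interval contains $u_P$. On Demuth random points, it equals
$\{u_P\}$. For our sources, all intervals permitted by these
restrictions do occur. This should be compared with \cite[Proposition
1]{DS}, by which weak $2$-randomness suffices for the convergence of
any almost surely convergent sequence of computable random variables.

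Earlier negative results are of a different kind. In \cite[Theorem
9]{DS}, a predictor fails on a random point because the underlying
probability estimates are wrong there. Hutter and Muchnik
\cite{HutterMuchnik07} exhibit a universal semimeasure whose
conditional probabilities do not converge to the true ones on some
random point. V'yugin \cite{Vyugin11} breaks ergodic laws on points of
slowly growing randomness deficiency. Kaloci\'nski and Steifer
\cite{KalocinskiSteifer19} construct a nonstationary process with no
optimal computable predictor. In our examples, the probabilities are
exact, the source is stationary, and the point is random.

Several of our tools are borrowed. Following the surviving branches of
an effectively closed class of random points is the standard way of
obtaining a left-c.e.\ random real, and a similar device is used in
\cite{HutterMuchnik07}. Lower bounds for the measure of such classes
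go back to Ku\v{c}era \cite{Kucera85}. Our way of computing the
halting problem adapts an argument of Franklin and Ng
\cite{FranklinNg11}; see \cite{BHMN14} for related results on density
and porosity. The main new ingredient is Theorem \ref{theoProgram}. It
shows that an arbitrary partial computable function can be written
into the ties of a \emph{stationary ergodic} measure.

We proceed as follows. Section \ref{secPrelim} fixes the notation
(Subsection \ref{secNotation}) and recalls stationary measures
(Subsection \ref{secStationary}), randomness notions (Subsection
\ref{secRandom}), and the facts that we quote (Subsection
\ref{secKnown}). Section \ref{secMain} treats the general effect of
ties (Subsection \ref{secTies}), the construction of sources
(Subsection \ref{secProgram}), their error rates (Subsection
\ref{secRates}), and stronger sorts of randomness (Subsection
\ref{secStronger}).

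\section{Preliminaries}
\label{secPrelim}

This section collects the definitions and the known results on which
the proofs rely.

\subsection{Notation}
\label{secNotation}

The alphabet is $\mathbb{X}=\{0,\ldots,D-1\}$ with $D\ge2$. In all
constructions, $D=2$. We write $x_j^k=x_j\ldots x_k$. A point is a
one-sided sequence $x\in\mathbb{X}^{\mathbb{N}}$, and $[v]$ is the set
of points that begin with a string $v$. For a probability measure $R$,
we put $R(v):=R([v])$ and $R(a|v):=R(va)/R(v)$.

A predictor is any function $f:\mathbb{X}^*\to\mathbb{X}$. We put
\begin{align*}
  E_n(f,x)&:=\sum_{i=0}^{n-1}\boole{x_{i+1}\neq f(x_1^i)},
  \qquad e_n(f,x):=\frac{E_n(f,x)}{n},\\
  \Lambda(f,x)&:=\Big[\liminf_{n\to\infty}e_n(f,x),\
  \limsup_{n\to\infty}e_n(f,x)\Big].
\end{align*}
Since $\abs{e_n-e_{n-1}}\le1/n$, the interval $\Lambda(f,x)$ is the
set of limit points of the error frequency. Closed intervals are
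nonempty but may be singletons.

\begin{Definition}[Bayes predictors and greedy points]
  A predictor $f$ is a Bayes predictor of a measure $R$ if
  $R(vf(v))=\max_aR(va)$ for all $v$. The induced predictor $f_R$ is
  the one that selects the least maximizing symbol. A point $x$ is
  $R$-greedy if $R(x_1^{n+1})=\max_aR(x_1^na)$ for all $n\ge0$.
\end{Definition}

Each Bayes predictor $f$ generates a greedy point by the recursion
$x_{n+1}:=f(x_1^n)$, and it makes no error on that point.

\subsection{Stationary and ergodic measures}
\label{secStationary}

We identify a stationary measure $P$ with the law of the two-sided
process $(X_i)_{i\in\mathbb{Z}}$. By the L\'evy law,
$P(a|X_{-n}^{-1})\to P(a|\past)$ almost surely. The entropy rate is
$h_P:=\mean[-\log_2P(X_0|\past)]$ and the unpredictability rate is
$u_P:=\mean[1-\max_aP(a|\past)]$. We also need the margin
\begin{align*}
  M:=P(X_0|\past)-\max_{a\neq X_0}P(a|\past)
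\end{align*}
and the two rates
\begin{align*}
  u_P^-:=P(M<0),\qquad u_P^+:=P(M\le0).
\end{align*}
They are the error rates of a forecaster who is lucky, respectively
unlucky, at every tie. We have $u_P^-\le u_P\le u_P^+$, with
equalities if $P(\cdot|\past)$ almost surely has a unique maximizer.

\subsection{Sorts of randomness}
\label{secRandom}

Our reference for this subsection is \cite{DH}. Let $P$ be computable,
i.e., let the reals $P(v)$ be uniformly computable. A c.e.\ open set
is the union of a computably enumerable family of cylinders. Its
complement is a $\Pi^0_1$ class. A $\Pi^0_2$ class is the intersection
of a sequence of uniformly c.e.\ open sets.

A Martin-L\"of test is a sequence of uniformly c.e.\ open sets $V_k$
with $P(V_k)\le2^{-k}$. A Demuth test is defined likewise, except that
the index of $V_k$ is the limit of a computable sequence of guesses,
whose number of changes is bounded by a computable function of $k$.

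\begin{Definition}[random points]
  A point is Martin-L\"of random, or $1$-$P$-random, if it avoids
  $\bigcap_kV_k$ for each Martin-L\"of test. It is weakly
  $2$-$P$-random if it avoids all $P$-null $\Pi^0_2$ classes. It is
  Demuth $P$-random if it belongs to only finitely many members of
  each Demuth test.
\end{Definition}

Each of the last two notions implies the first one. All prefixes of a
$1$-$P$-random point have positive probability. A weakly
$2$-$P$-random point does not compute the halting problem
$\emptyset'$. Indeed, the oracles from which a given machine computes
$\emptyset'$ form a $\Pi^0_2$ class, which is null by the usual
majority vote argument.

Every $\Pi^0_1$ class $C$ is the intersection of a computable
decreasing sequence of clopen sets $C_t$. By compactness, the
condition $C\cap[v]=\emptyset$ is c.e. For $D=2$, we define a partial
computable function
\begin{align*}
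  d_C(v):=\text{the first symbol $c$ for which $C\cap[vc]$ is found
  to be empty}.
\end{align*}
If $C$ meets $[v]$, there are two cases. Either $d_C(v)$ is undefined
and $C$ meets both $[v0]$ and $[v1]$, or $C$ meets $[vc]$ only for
$c=1-d_C(v)$.

\subsection{Known effectivizations}
\label{secKnown}

The first two facts can be found in \cite{DH}. The class in the second
one is the complement of a member of the standard universal test.

\begin{Proposition}[effective Borel-Cantelli lemma]
  \label{propBC}
  If sets $V_k$ are uniformly c.e.\ open and $\sum_kP(V_k)<\infty$,
  then each $1$-$P$-random point belongs to only finitely many of
  them.
\end{Proposition}

\begin{Proposition}[universal test]
  \label{propTest}
  From a program for a computable measure $P$, one can compute an
  index of a $\Pi^0_1$ class $K_P$ such that $P(K_P)\ge31/32$ and each
  Martin-L\"of test has a member disjoint from $K_P$. In particular,
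  all points of $K_P$ are $1$-$P$-random.
\end{Proposition}

\begin{Proposition}[effective Breiman ergodic theorem
  {\cite[Proposition 7]{DS}}]
  \label{propBreiman}
  Let $P$ be computable, stationary, and ergodic. Let $G$ be a
  $[0,1]$-valued function, computable on strings of positive
  probability, such that $G(X_{-n}^0)$ converges almost surely. Then
  on $1$-$P$-random points,
  \begin{align*}
    \lim_{n\to\infty}\frac1n\sum_{i=1}^nG(x_1^i)
    =\mean\lim_{n\to\infty}G(X_{-n}^0).
  \end{align*}
\end{Proposition}

The proof in \cite{DS} needs only that $G$ and $1-G$ are left-c.e.,
which holds if both are set to zero on null strings. It is written for
two-sided points, but each random one-sided point has a random
two-sided extension. To see this, take the points all of whose
extensions lie in the $k$-th member of a universal two-sided test. By
compactness, these sets form a one-sided test.

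For any predictor $f$ and $P(x_1^n)>0$, let
\begin{align*}
  S_n(f,x):=E_n(f,x)-\sum_{i=0}^{n-1}\big[1-P(f(x_1^i)|x_1^i)\big].
\end{align*}
This is a martingale with increments in $[-1,1]$. The Azuma inequality
\cite{Azuma67} gives, for $P(v)>0$, $n>\abs{v}$, and $\xi>0$,
\begin{align}
  \label{Azuma}
  P\big(\,|S_n-S_{\abs{v}}|>\xi\ \big|\ [v]\,\big)
  \le2\exp\left(-\frac{\xi^2}{2n}\right).
\end{align}

Let $P$ be computable, stationary, and ergodic. We call a computable
measure $R$ an \emph{estimate} of $P$ if on each $1$-$P$-random point
its conditional probabilities are defined and
\begin{align}
  \label{Estimate}
  \lim_{n\to\infty}\frac1n\sum_{i=0}^{n-1}\sum_{a\in\mathbb{X}}
  \abs{R(a|x_1^i)-P(a|x_1^i)}=0.
\end{align}
The basic example is $R=P$. If $f$ is a Bayes predictor of $R$, then
$0\le\max_aP(a|v)-P(f(v)|v)\le\sum_a\abs{R(a|v)-P(a|v)}$, see
\cite[Proposition 8]{DS}. Hence, by Proposition \ref{propBreiman},
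every Bayes predictor $f$ of an estimate, computable or not, satisfies
on $1$-$P$-random points
\begin{align}
  \label{Decomposition}
  E_n(f,x)=u_Pn+S_n(f,x)+o(n).
\end{align}

Finally, in the terminology of \cite{DS}, a computable measure $R$ is
$1$-universal if $-n^{-1}\log_2R(x_1^n)\to h_P$ on the random points
of every stationary ergodic $P$, not necessarily computable. It is a
$1$-universal forward estimator if (\ref{Estimate}) holds on all such
points.

\begin{Proposition}[universal measures {\cite[Theorems 11--13]{DS}}]
  \label{propPPM}
  A $1$-universal measure such that
  $-\log_2R(a|v)=O(\log(\abs{v}+2))$ is a $1$-universal forward
  estimator. The Prediction by Partial Matching measure $\PPM$
  satisfies both hypotheses.
\end{Proposition}

\section{Main results}
\label{secMain}

We first bound the effect of ties. Then we construct sources that
attain the bounds, and we examine which random points can witness
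this.

\subsection{Ties}
\label{secTies}

The following theorem is what remains of the classical law when
nothing is assumed about computability of the predictor.

\begin{Theorem}[tie bounds]
  \label{theoBounds}
  Let $P$ be computable, stationary, and ergodic, and let $f$ be a
  Bayes predictor of an estimate $R$ of $P$. On $1$-$P$-random points,
  $\Lambda(f,x)\subset[u_P^-,u_P^+]$.
\end{Theorem}
\begin{proof}
  Put $\mu_R(vc):=R(c|v)-\max_{a\neq c}R(a|v)$. If $\mu_R(vc)<0$ then
  $c\neq f(v)$, and if $c\neq f(v)$ then $\mu_R(vc)\le0$. For a
  rational $\delta>0$, let $\phi(\xi):=\min\{1,\max\{0,1-\xi/\delta\}\}$.
  Then
  \begin{align*}
    \phi(\mu_R(vc)+\delta)\le\boole{c\neq f(v)}\le\phi(\mu_R(vc)).
  \end{align*}
  Average this along $x$. Since $\phi$ is Lipschitz, (\ref{Estimate})
  allows us to replace $\mu_R$ with $\mu_P$. The L\'evy law and
  Proposition \ref{propBreiman} (effective Breiman ergodic theorem)
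  yield $\Lambda(f,x)\subset[\mean\phi(M+\delta),\mean\phi(M)]$. It
  remains to let $\delta\to0$.
\end{proof}

Thus the computability proviso is superfluous if ties given the
infinite past have probability zero. To see how ties can be exploited,
we begin with an easy example, in which the measure need not be
stationary. It shows that the error rate asserted in \cite[Theorem
8]{DS} does depend on the proviso.

\begin{Theorem}[greedy points of a universal measure]
  \label{theoUniversal}
  There is a $1$-universal measure $R$, which is also a $1$-universal
  forward estimator, such that all $R$-greedy points are Martin-L\"of
  random for the fair coin.
\end{Theorem}
\begin{proof}
  Let $K=\bigcap_tK_t$ be the class of Proposition \ref{propTest}
  (universal test) for the fair coin. If $K_{\abs{v}}\cap[v]=\emptyset$,
  put $R(\cdot|v):=\PPM(\cdot|v)$. Otherwise, put
  $R(c|v):=1/2-2^{-\abs{v}-t-2}$ if $d_K(v)$ halts in exactly $t$
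  steps with value $c$, and let $R(\cdot|v)$ be uniform if $d_K(v)$ is
  undefined. This defines a computable measure. When $K$ meets $[v]$,
  the maximizers of $R(\cdot|v)$ are exactly the symbols $c$ such that
  $K$ meets $[vc]$. So the set of greedy points is $K$.

  For $x\notin K$, the ratio $R(x_1^n)/\PPM(x_1^n)$ is eventually a
  positive constant. For $x\in K$, we have $-\log_2R(x_1^n)=n+O(1)$.
  Such an $x$ is random for no stationary ergodic measure other than
  the fair coin, since block frequencies on a random point determine
  the measure \cite[Proposition 6]{DS}. Hence $R$ is $1$-universal,
  and Proposition \ref{propPPM} (universal measures) applies.
\end{proof}

\subsection{Stationary measures with prescribed ties}
\label{secProgram}

In a stationary measure, we cannot tilt the prediction after a single
string. The bias $\Delta(v):=P(v1)-P(v0)$ satisfies
$\Delta(v)=\Delta(0v)+\Delta(1v)$. A tilt after $w$ therefore tends to
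spread both to the suffixes of $w$ and to its left extensions. However
small it is, it destroys ties that we need elsewhere.

We will stop both effects with one device. Let $w=0z$. We tilt the
prediction only after the rare string $01^L0z$, and we tilt it in the
opposite direction after $01^L1z$. If these two strings are exactly
equiprobable, then the tilts cancel on all suffixes of $z$ but not on
$w$. Moreover, a proper left extension of $w$ that begins with $0$
already shows whether the marker $01^L$ is present.

\begin{Definition}[rule systems]
  A rule is a triple $(r,c,\vartheta)$ of a binary string $r$, called
  the context, a symbol $c$, and a strength $\vartheta\in(0,1]$. A rule
  system is a set of rules in which no context is a suffix of the
  context of another rule. A string or a left-infinite sequence $p$ is
  called ruled if it ends with a context, and free otherwise. We put
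  $g(c|p):=(1+\vartheta)/2$ and $g(1-c|p):=(1-\vartheta)/2$ if $p$ ends
  with the context of $(r,c,\vartheta)$, and $g(\cdot|p):=1/2$ if $p$
  is free. A stationary measure $P$ obeys the system if
  $P(\cdot|\past)=g(\cdot|\past)$ almost surely.
\end{Definition}

Equivalently, $P$ obeys the system if for all strings $v$,
\begin{align}
  \label{Obey}
  \Delta(v)=\sum_{(r,c,\vartheta)}(2c-1)\,\vartheta\,
  P(\past\text{ ends both with $v$ and with $r$}).
\end{align}

\begin{Theorem}[programming of ties]
  \label{theoProgram}
  Fix rationals $\epsilon>0$ and $\theta\in(0,1]$. From a program for
  a partial computable function $\psi:\{0,1\}^*\to\{0,1\}$, one can
  compute a program for a computable stationary mixing measure $P$
  that obeys a decidable rule system and has the following properties:
  \begin{enumerate}
  \item[(i)] $P(\past\text{ is ruled})\le\epsilon$, and
    $|P(v)-2^{-\abs{v}}|\le\epsilon$ for all $v$.
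  \item[(ii)] A rule with context $r$ has strength at most
    $\theta^{\abs{r}/2}\le\theta$. If $\theta=1$, all strengths equal
    $1$.
  \item[(iii)] $P(0)>P(1)$ and $P(00)>P(01)$.
  \item[(iv)] If $v$ is free, begins with $00$, and $P(v)>0$, then
    \begin{align*}
      P(c|v)>1/2\iff\psi(v)\text{ is defined and equals }c.
    \end{align*}
  \end{enumerate}
\end{Theorem}
\begin{proof}
  \emph{Step 1: the rules.} Choose $L_0\ge8$ with
  $2^{1-L_0}\le\epsilon$. Put $L_t:=4^tL_0$, $m_t:=01^{L_t}$, and
  $\vartheta_t:=\theta^{L_t}$. The system $\rules_0$ consists of the
  single rule $(m_00,0,\vartheta_0)$.

  Enumerate without repetition the pairs $(w,a)$ such that $w$ begins
  with $00$ and $\psi(w)=a$. Arrange that at each stage $t\ge1$ at most
  one pair appears, and that it satisfies $\abs{w}\le t$. If $(w,a)$
  appears at stage $t$ and $w$ is free for $\rules_{t-1}$, write
  $w=0z$ and obtain $\rules_t$ by adding the two rules
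  \begin{align}
    \label{NewRules}
    (m_t0z,\ a,\ \vartheta_t),\qquad(m_t1z,\ 1-a,\ \vartheta_t).
  \end{align}
  Otherwise, put $\rules_t:=\rules_{t-1}$. Note that $z$ begins with
  $0$. Contexts added at stage $t$ have lengths between $L_t+2$ and
  $2L_t=L_{t+1}/2$. Hence $\rules:=\bigcup_t\rules_t$ is decidable and
  satisfies (ii).

  \emph{Step 2: overlaps.} Fix a stage $t\ge1$ at which rules are
  added. The position of the symbol $b$ in an occurrence of $m_tbz$
  will be called a \emph{flag}. By a \emph{pattern} we mean a string
  $m_s$ with $s\le t$, or a context of $\rules_t$, possibly followed by
  one more symbol. We claim:
  \begin{itemize}
  \item[($*$)] The only occurrences of patterns that cover a flag are
    its own occurrence of $m_tbz$ and the extension $m_tbzc$ of that
    occurrence.
  \end{itemize}
  Every pattern begins with $01$. Since $b$ is followed by $0$, no
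  pattern starts within the part $1^{L_t}b$. A pattern that starts
  before this copy of $m_t$ and covers the flag would contain $m_t$ at
  a noninitial position. This is impossible, because in a pattern all
  runs of ones other than the first have length at most $t<L_t$.
  Finally, a pattern that starts together with $m_t$ and covers the
  flag is longer than $m_t$ and than all patterns of earlier stages.
  This proves ($*$).

  Apply ($*$) before and after flipping the symbol at a flag. We see
  that the flip exchanges $m_t0z$ and $m_t1z$ at that place, and
  neither creates nor destroys any other occurrence of a pattern. In
  particular, it preserves the set of flags. Since patterns are
  finite, we may likewise flip any set of flags.

  Also by ($*$), if $z'$ is a prefix of $z$ and a context of
  $\rules_{t-1}$ is a suffix of $m_tbz'$, then it is a suffix of $z'$.
  As $w$ is free, no old context is a suffix of a new one. Thus all
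  $\rules_t$ and $\rules$ are rule systems. Let $g_t$ be the function
  $g$ of $\rules_t$.

  \emph{Step 3: the measures $P_t$.} The function $g_0$ defines a
  Markov chain of order $L_0+2$. Its all-zero state has a loop and is
  accessible from every state. So it has a unique stationary law
  $P_0$, which is mixing and computable. A past ending with $1$ is
  free for $\rules_0$, whence $P_0(01^n)>0$ for all $n$ and
  $0<P_0(m_00)\le2^{-L_0}$.

  Draw a two-sided sequence from $P_0$ and modify it in stages. If the
  rules (\ref{NewRules}) are added at stage $t$, then at each
  occurrence of $m_tbzc$, independently with probability
  $\vartheta_t$, overwrite $b$ with $a+c\bmod2$. This is the value of
  the flag for which the new rules favor $c$. At other stages, do
  nothing. Let $P_t$ be the law after stage $t$. It is a factor of the
  product of $P_0$ and an i.i.d.\ process, so it is stationary and
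  mixing. The modifications are local, so $P_t$ is computable
  uniformly in $t$.

  We show by induction that $P_t$ obeys $\rules_t$ and $P_t(01^n)>0$
  for all $n$. Suppose that rules are added at stage $t$, and write
  $m:=m_t$ and $Q:=P_{t-1}$. For a string $v$ beginning with $m$ and
  for $s\in\{t-1,t\}$, put
  \begin{align*}
    \pi_s(v):=\prod_{i=\abs{m}}^{\abs{v}-1}g_s(v_{i+1}|v_1^i).
  \end{align*}
  No context of $\rules_t$ contains $m$ at a noninitial position, so
  $g_s(\cdot|pv)=g_s(\cdot|v)$ for every past $p$. In particular,
  $Q(v)=Q(m)\pi_{t-1}(v)$. We claim that
  \begin{align}
    \label{Product}
    P_t(v)=Q(m)\pi_t(v).
  \end{align}

  Assume first that $v$ also ends with $m$. A flag within an
  occurrence of $v$ lies after the initial $m$ and before the final
  one. Since $\abs{zc}<\abs{m}$, its whole string $mbzc$ lies within
  $v$. Therefore a string can be turned into $v$ only if it differs
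  from $v$ just at flags of $v$. By ($*$), all these strings have the
  same value of $\pi_{t-1}$, so each has probability $Q(v)$. For a
  single flag, sum over its two initial values the probability of
  ending with the value $b$ that it has in $v$. The result is
  $1+\vartheta_t$ if $b=a+c\bmod2$, and $1-\vartheta_t$ otherwise. This
  is exactly the ratio $g_t(c|mbz)/g_{t-1}(c|mbz)$. All other factors
  of $\pi_t(v)$ and $\pi_{t-1}(v)$ agree, so (\ref{Product}) follows.

  For a general $v$, let $y$ range over the prefix-minimal strings such
  that $vy$ ends with $m$. They form a prefix-free set. By the
  Poincar\'e recurrence theorem,
  \begin{align*}
    P_t(v)=\sum_yP_t(vy)=Q(m)\sum_y\pi_t(vy)\le Q(m)\pi_t(v).
  \end{align*}
  Summed over all $v$ of a given length that begin with $m$, both sides
  give $P_t(m)=Q(m)$. Hence equality holds, and (\ref{Product}) is
  proved.

  Since $P_t(m)=Q(m)>0$ and $P_t$ is ergodic, $X_{-n}^{-1}$ almost
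  surely begins with $m$ for infinitely many $n$. By (\ref{Product})
  and the L\'evy law, $P_t$ obeys $\rules_t$. Each context contains two
  zeros, so $P_t(m1^n)=2^{-n}Q(m)>0$. This completes the induction.

  Moreover, (\ref{Product}) and the last paragraph of Step 2 give the
  balance that we need:
  \begin{align}
    \label{Balance}
    P_t(m_t0z)=P_t(m_t1z)
    =\frac{P_{t-1}(m_t)}{2}\prod_{i=0}^{\abs{z}-1}g_{t-1}(z_{i+1}|z_1^i).
  \end{align}

  \emph{Step 4: the limit.} A past that ends with $L_t/2$ ones is free
  for $\rules_{t-1}$. Hence $P_{t-1}(m_t)\le2^{-L_t/2}$. This also
  bounds the probability that a given coordinate is changed at stage
  $t$. So almost surely each coordinate stabilizes. Let $P$ be the law
  of the limit sequence. It is again a factor of the product of $P_0$
  and an i.i.d.\ process, hence stationary and mixing. It is
  computable, uniformly in the program for $\psi$, since
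  \begin{align*}
    \abs{P(v)-P_t(v)}\le\abs{v}\sum_{s>t}2^{-L_s/2}.
  \end{align*}

  By ($*$), occurrences of a context $r$ added at stage $t$ are not
  affected by later stages. Thus $P(r)=P_s(r)=P_t(r)$ for $s\ge t$, and
  \begin{align*}
    \sum_rP(r)\le2^{-L_0}+\sum_{t\ge1}2^{-L_t/2}\le\epsilon.
  \end{align*}
  By dominated convergence, identity (\ref{Obey}) for $P_t$ and
  $\rules_t$ passes to the limit, so $P$ obeys $\rules$. It follows
  that $\abs{\Delta(v)}\le\epsilon$. As
  $P(vc)=[P(v)\pm\Delta(v)]/2$, induction on $\abs{v}$ gives (i).

  \emph{Step 5: the ties.} Let $v$ be a free string that is empty or
  begins with $0$. Then (\ref{Obey}) is the sum of
  $(2c-1)\vartheta P(r)$ over the rules whose contexts have $v$ as a
  proper suffix. Such a $v$ is a proper suffix of $m_t1z$ if and only
  if it is a suffix of $z$. It is a proper suffix of $m_t0z$ if and
  only if it is a suffix of $z$ or equals $0z=w$. By (\ref{Balance}),
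  the two rules (\ref{NewRules}) cancel unless $v=w$.

  The rule of stage $0$ contributes only if $v$ is empty or $v=0$, and
  its contribution is negative. This gives (iii).

  Now let $v$ be as in (iv). If $\psi(v)$ is undefined, then
  $\Delta(v)=0$. If $\psi(v)=a$, then rules are added for $w=v$ at
  exactly one stage $t$, and $\Delta(v)=(2a-1)\vartheta_tP(m_tv)$. By
  (\ref{Balance}), $P(m_tv)$ vanishes only if $z$ contains the context
  of a rule of strength $1$ followed by the forbidden symbol. That
  would imply $P(v)=0$. This proves (iv).
\end{proof}

\subsection{Error rates of Bayes predictors}
\label{secRates}

We will use Theorem \ref{theoProgram} to push the error frequency down
or up. To obtain intermediate values, we also need to let it drift
back to $u_P$ without leaving a given class of random points. The
first half of the next proof is a version of Ku\v{c}era's lemma
\cite{Kucera85}.

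\begin{Proposition}[neutral continuation]
  \label{propNeutral}
  Let $P$ be computable and let $C\subset K_P$ be a $\Pi^0_1$ class.
  There is a number $N_C$ with the following property. For each
  predictor $f$ and each string $v$ such that $\abs{v}\ge N_C$ and $C$
  meets $[v]$, the points $y\in C\cap[v]$ satisfying
  \begin{align}
    \label{Neutral}
    |S_n(f,y)-S_{\abs{v}}(f,y)|\le n^{2/3}
    \quad\text{for all }n\ge\abs{v}
  \end{align}
  form a set of positive measure.
\end{Proposition}
\begin{proof}
  For each $v$ of length $n$, wait for a stage $t$ such that
  $P(C_t\cap[v])<n^{-2}P(v)$, and then enumerate $C_t\cap[v]$ into a
  set $B_n$. We have $P(B_n)\le n^{-2}$, so the sets
  $\bigcup_{n>2^k}B_n$ form a Martin-L\"of test. One of them is
  disjoint from $K_P$, and hence from $C$. Thus
  $P(C\cap[v])\ge\abs{v}^{-2}P(v)>0$ whenever $v$ is long enough and
  $C$ meets $[v]$. By (\ref{Azuma}), condition (\ref{Neutral}) fails on
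  $[v]$ with conditional probability at most
  $\sum_{n>\abs{v}}2\exp(-n^{1/3}/2)$. For long $v$, this is less than
  $\abs{v}^{-2}$.
\end{proof}

We are ready for the central result.

\begin{Theorem}[anomalous Bayes prediction]
  \label{theoMain}
  Fix rationals $\epsilon\in(0,1/64]$ and $\theta\in(0,1]$. There is a
  computable stationary mixing measure $P$, obeying a rule system with
  properties (i) and (ii), such that $u_P^-\le\epsilon$,
  $u_P\ge(1-\epsilon)/2$, $u_P^+\ge1-\epsilon$, and the following
  holds.
  \begin{enumerate}
  \item[(a)] If $\theta=1$, then the $P$-greedy points form a
    $\Pi^0_1$ class of $1$-$P$-random points.
  \item[(b)] For each Bayes predictor $f$ of $P$ and each closed
    interval $I\subset[u_P^-,u_P^+]$, there is a $1$-$P$-random point
    $x$ with $\Lambda(f,x)=I$.
  \item[(c)] If $u_P\in I$, then the point in (b) can be chosen weakly
    $2$-$P$-random.
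  \end{enumerate}
\end{Theorem}
\begin{proof}
  \emph{The source.} Given a program for a partial function, let $P$
  be the measure from Theorem \ref{theoProgram} (programming of ties)
  and let $K:=K_P$. Effectively list all pairs $(C,\sigma)$, where $C$
  is the intersection of $K$ with a $\Pi^0_1$ class and
  $\sigma\in\{-,+\}$, so that each pair occurs infinitely often. Label
  strings as follows:
  \begin{itemize}
  \item strings beginning with $000$ get the label $(K,-)$;
  \item strings beginning with $0010$ get the label $(K,+)$;
  \item strings $v$ beginning with $0011$, where
    $k!\le\abs{v}<(k+1)!$, get the $k$-th pair of the list.
  \end{itemize}
  Put $\psi(00):=0$. Put $\psi(v):=1-d_C(v)$ if $v$ has label $(C,-)$,
  and $\psi(v):=d_C(v)$ if $v$ has label $(C,+)$. Elsewhere, $\psi$ is
  undefined. A program for $\psi$ is computable from the program that
  we started with. By the Kleene recursion theorem, we may assume that
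  the initial program computes $\psi$. Then $P$ satisfies (i)--(iv)
  for this $\psi$.

  We have $M=0$ exactly when the past is free. Thus (i) gives the
  bounds for $u_P^-$, $u_P$, and $u_P^+$. It also gives $P(v)>1/32$ for
  $\abs{v}\le4$, so $K$ meets $[000]$, $[0010]$, and $[0011]$.

  \emph{Claim (a).} By (iii) and $\psi(00)=0$, the first three greedy
  choices are unique and equal to $0$. Suppose that $v$ begins with
  $000$ and $K$ meets $[v]$. Then the maximizers of $P(\cdot|v)$ are
  exactly the symbols $c$ such that $K$ meets $[vc]$. For a free $v$,
  this is (iv). For a ruled $v$, it holds because one of the two
  extensions is null and so misses $K$. Hence the set of greedy points
  is $K\cap[000]$.

  \emph{Three kinds of moves.} Fix a Bayes predictor $f$. Let $F_n(x)$
  count the free prefixes $x_1^i$ with $i<n$, and let $E'_n(x)$ count
  the errors made after the remaining ones. After a ruled string of
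  positive probability, $f$ outputs the symbol of the rule. So both
  counts are computable, and Proposition \ref{propBreiman} (effective
  Breiman ergodic theorem) gives on $1$-$P$-random points
  \begin{align}
    \label{Counts}
    E'_n=u_P^-n+o(n),\qquad E'_n+F_n=u_P^+n+o(n).
  \end{align}

  We build $x$ by extending a prefix $v$, while keeping a $\Pi^0_1$
  class $C\subset K$ that meets $[v]$. We use the following moves.
  \begin{itemize}
  \item A \emph{neutral move}, with target $u_P$, is available if
    $\abs{v}\ge N_C$. It follows a point $y$ from Proposition
    \ref{propNeutral} (neutral continuation).
  \item A \emph{minus move}, with target $u_P^-$, is available while
    the current prefix has label $(C,-)$. After a free prefix $v$, it
    appends $f(v)$.
  \item A \emph{plus move}, with target $u_P^+$, is available while
    the current prefix has label $(C,+)$. After a free prefix $v$, it
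    appends $1-f(v)$.
  \end{itemize}
  After a ruled prefix $v$, the last two moves append any $c$ such that
  $C$ meets $[vc]$. They do not leave $C$ after a free prefix either.
  Indeed, if $d_C(v)$ is undefined, both symbols are safe. If it is
  defined, then $f(v)=\psi(v)$ by (iv), and the appended symbol is
  $1-d_C(v)$.

  Every point built by such moves belongs to $K$, so it satisfies
  (\ref{Decomposition}) and (\ref{Counts}). During a minus move, $E_n$
  has the same increments as $E'_n$. During a plus move, it has the
  same increments as $E'_n+F_n$. During a neutral move, we have
  (\ref{Neutral}). Two facts follow. First, a move with target
  $\gamma$ that is never stopped yields $e_n\to\gamma$. Second, on the
  constructed point, if a move with target $\gamma$ starts at time $l$
  and lasts at least until time $n$, then
  \begin{align}
    \label{Move}
    e_n=\frac ln\,e_l+\Big(1-\frac ln\Big)\gamma+o(1),
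  \end{align}
  where $o(1)$ vanishes as $l\to\infty$, uniformly in $n$. The main
  term is monotone in $n$. So, up to $o(1)$, the error frequency
  during a move stays between its initial and its final value. Write
  $I=[\alpha,\beta]$.

  \emph{Claim (c).} Let $H_1,H_2,\ldots$ be all the null $\Pi^0_2$
  classes. Start with $C=K$ and a string $v$ of length at least $N_K$
  that begins with $0011$ and whose cylinder meets $K$.

  In round $j$, Proposition \ref{propNeutral} supplies a neutral
  continuation $y\in C\cap[v]$ outside $H_j$. The complement of $H_j$
  is a union of $\Pi^0_1$ classes. So there is a $\Pi^0_1$ class
  $C'\subset C$ that contains $y$ and misses $H_j$. Let $\sigma$ be $+$
  for even $j$ and $-$ for odd $j$. Follow $y$ up to a time
  $k!>\max\{\abs{v},N_{C'}\}$ such that $\abs{e_{k!}-u_P}<1/j$ and the
  $k$-th pair of the list is $(C',\sigma)$. Replace $C$ with $C'$. Then
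  make a plus move until $e_n\ge\beta$, or a minus move until
  $e_n\le\alpha$, according to $\sigma$. In either case, stop at time
  $(k+1)!$ at the latest.

  The resulting point lies in all the nested closed classes $C'$, so it
  is weakly $2$-$P$-random. A plus move starts below $\beta+1/j$. If it
  reaches its threshold, it ends at $\beta+o(1)$. If it does not, it
  ends below $\beta\le u_P^+$ and, by (\ref{Move}), at $u_P^++o(1)$.
  This is again $\beta+o(1)$. Similarly, minus moves end at
  $\alpha+o(1)$, whereas neutral moves end at $u_P+o(1)$. Hence
  $\Lambda(f,x)=I$.

  \emph{Claim (b).} By (c), we may assume $u_P\notin I$. Keep $C=K$ and
  start from a string of length at least $N_K$ whose cylinder meets
  $K$. If $I\subset[u_P^-,u_P]$, let it begin with $000$, and use minus
  and neutral moves. If $I\subset[u_P,u_P^+]$, let it begin with
  $0010$, and use neutral and plus moves. In both cases, two moves with
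  targets $\gamma_0\le\alpha$ and $\gamma_1\ge\beta$ are always
  available.

  In round $j$, make the move with target $\gamma_1$ until
  $e_n>\beta-1/j$. Then make the move with target $\gamma_0$ until
  $e_n<\alpha+1/j$. Let each move take at least one step. All moves
  terminate, by the first fact above. For $j\ge2$, the first move of
  the round starts below $\beta+1/(j-1)$, and each step changes $e_n$
  by at most $1/n$. So it ends at $\beta+o(1)$. Symmetrically, the
  second move ends at $\alpha+o(1)$. By (\ref{Move}), $\Lambda(f,x)=I$.
\end{proof}

Two choices of $\theta$ give the examples announced in the
introduction. For $\theta=1$, we have $h_P=2u_P\ge1-\epsilon$, and
each Bayes predictor is faultless on a random point, namely on its own
greedy point. For $\theta=\epsilon$, all values of $g$ are within
$\epsilon/2$ of $1/2$. By (ii), pasts that agree on the last $n$
symbols give values of $g$ that differ by at most $\theta^{n/2}$. Thus
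the anomaly occurs even for strictly positive and H\"older continuous
conditional probabilities. In both cases, the proviso of \cite[Theorem
5]{DS} cannot be dropped.

\subsection{Stronger sorts of randomness}
\label{secStronger}

We return to an arbitrary finite alphabet. Although the induced
predictor of a computable measure $R$ need not be computable, it can
be approximated from below. Let $f_t(v)$ be the largest symbol $a$ for
which all inequalities $R(va)>R(vb)$ with $b<a$ have been verified
within $t$ steps. The symbol $0$ always qualifies. The least maximizer
eventually qualifies, and no larger symbol ever does. Hence the
predictors $f_t$ are uniformly computable and $f_t(v)$ increases to
$f_R(v)$.

Below, conditions involving $S_n(f,y)$ tacitly include $P(y_1^n)>0$.
For a rational $\eta$, the condition $\abs{S_n(f_t,y)}>\eta n$ then
defines uniformly c.e.\ open sets.

\begin{Theorem}[effective Bayes prediction]
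  \label{theoStronger}
  Let $P$ be computable, stationary, and ergodic, and let $R$ be an
  estimate of $P$, for instance $R=P$.
  \begin{enumerate}
  \item[(a)] If $x$ is $1$-$P$-random and $u_P\notin\Lambda(f_R,x)$,
    then $x$ computes $\emptyset'$.
  \item[(b)] If $x$ is Demuth $P$-random, then
    $\lim_{n\to\infty}e_n(f_R,x)=u_P$.
  \end{enumerate}
\end{Theorem}
\begin{proof}
  (a) By (\ref{Decomposition}), there is a rational $\eta>0$ such that
  $\abs{S_n(f_R,x)}>3\eta n$ for large $n$. If a number $k$ enters
  $\emptyset'$ at stage $s$, put
  \begin{align*}
    V_k:=\{y:\abs{S_n(f_s,y)}>\eta n\text{ for some }n\ge k\}.
  \end{align*}
  If $k\notin\emptyset'$, let $V_k$ be empty. These sets are uniformly
  c.e.\ open, and $\sum_kP(V_k)<\infty$ by (\ref{Azuma}). By
  Proposition \ref{propBC} (effective Borel-Cantelli lemma),
  $x\notin V_k$ for large $k$.

  Let $c_{n,t}:=\sum_{i<n}f_t(x_1^i)$ and $c_n:=\sum_{i<n}f_R(x_1^i)$.
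  Fix a rational $q$ such that $q<\limsup_nc_n/n<q+\eta$. Given a large
  $k$, use the oracle $x$ to search for $n\ge k$ and $t$ with
  $c_{n,t}>qn$. The search succeeds by the choice of $q$. For all
  $s\ge t$, we then have $c_n-c_{n,s}<\eta n$. So $f_s$ and $f_R$
  differ on fewer than $\eta n$ of the first $n$ prefixes of $x$.
  Changing one prediction changes $S_n$ by at most $2$, whence
  $\abs{S_n(f_s,x)}>\eta n$. Since $x\notin V_k$, the number $k$ cannot
  enter $\emptyset'$ at any stage $s\ge t$. In this way, $x$ decides
  membership in $\emptyset'$ for all large $k$.

  (b) Fix a rational $\eta>0$. For an integer $J$ and $k\ge1$, put
  \begin{align*}
    V_k:=\{y:\abs{S_n(f_R,y)}>\eta n
    \text{ for some $n$ with }Jk\le n<J(k+1)\}.
  \end{align*}
  If $J$ is large enough, then (\ref{Azuma}) gives
  $P(V_k)\le2J\exp(-\eta^2Jk/2)\le2^{-k}$ for all $k$. An index of
  $V_k$ can be computed from the table of $f_R$ on strings shorter than
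  $J(k+1)$. The corresponding table of $f_t$ converges to it and
  changes at most $D^{J(k+1)}$ times. So $(V_k)$ is a Demuth test.
  Hence $\abs{S_n(f_R,x)}\le\eta n$ for large $n$, and the claim
  follows from (\ref{Decomposition}).
\end{proof}

For the sources of the previous subsection, the positive and the
negative results match exactly.

\begin{Theorem}[classification of error rates]
  \label{theoClassification}
  Let $P$ be the measure constructed in Theorem \ref{theoMain} and let
  $I$ be a closed interval. We have $I=\Lambda(f_P,x)$
  \begin{enumerate}
  \item[(a)] for some $1$-$P$-random $x$ if and only if
    $I\subset[u_P^-,u_P^+]$;
  \item[(b)] for some weakly $2$-$P$-random $x$ if and only if
    $u_P\in I\subset[u_P^-,u_P^+]$;
  \item[(c)] for some Demuth $P$-random $x$ if and only if
    $I=\{u_P\}$.
  \end{enumerate}
  Moreover, for $\theta=1$, a Turing degree contains a $1$-$P$-random
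  point with $\lim_ne_n(f_P,x)=0$ if and only if it computes
  $\emptyset'$.
\end{Theorem}
\begin{proof}
  Claims (a)--(c) follow from Theorems \ref{theoBounds},
  \ref{theoMain}, and \ref{theoStronger}, since weakly $2$-$P$-random
  points do not compute $\emptyset'$ and almost all points are Demuth
  $P$-random. Necessity in the last claim follows from Theorem
  \ref{theoStronger}(a).

  For sufficiency, let a set $A$ compute $\emptyset'$. Then $A$
  computes the tree of prefixes of the greedy class $K_P\cap[000]$.
  Every path through this tree passes infinitely many branching nodes.
  Otherwise the path would be isolated, and $f_P$ would eventually
  always be right on it. But Proposition \ref{propNeutral} (neutral
  continuation) and (\ref{Decomposition}) would give it the error rate
  $u_P>0$.

  Define a path $x$ by following $f_P$, except that at the $j^2$-th
  branching node we append the $j$-th bit of $A$, for each $j\ge1$.
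  Then $x$ is greedy, and hence $1$-$P$-random. It is computable from
  $A$ and satisfies $E_n(f_P,x)\le\sqrt n$. By Theorem
  \ref{theoStronger}(a), $x$ computes $\emptyset'$. So $x$ can locate
  its own branching nodes and read off $A$. Thus $x$ and $A$ have the
  same degree.
\end{proof}

We have not characterized the individual random points on which the
predictors induced by all estimates have the correct error rate. This
class contains all Demuth random points and can omit some weakly
$2$-random ones. We do not know whether it admits a natural
description by tests or by Kolmogorov complexity.

\end{document}
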